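# A SHARP THRESHOLD FOR THE TOPOLOGICAL EQUIVALENCE OF STRICTLY MONOTONE VECTOR VARIATIONAL INEQUALITIES AND INVEX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

Consider a vector variational inequality with $p$ continuous strictly monotone operators on a compact convex subset of $\mathbb R^n$. For $p\le3$, its weak solution set is homeomorphic to the Pareto front of a convex problem. For every $p\ge4$, we construct $C^\infty$ operators whose weak solution set is not homeomorphic to the Pareto front of any nonsmooth invex problem with a common kernel and a compact feasible set, whatever the number of criteria.

## 1. Introduction

Vector variational inequalities were introduced by Giannessi [8], and much of their theory concerns their use as optimality conditions. Efficient and weakly efficient solutions were characterized through inequalities of Minty and Stampacchia type by Giannessi [9] for differentiable convex problems, and by Lee [16] for nonsmooth convex problems. Santos, Rojas-Medar, and Rufián-Lizana [21] carried this program to locally Lipschitz invex criteria on an abstract constraint set.

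These results start from an optimization problem. However, in the list of equivalent conditions in [21, Theorem 4.5], only the first one needs objective functions. The others make sense for operators that are not subdifferentials. This raises the converse question: does a monotone vector variational inequality always describe some optimization problem, at least if invex criteria are admitted? With one operator it does, since the solutions minimize the convex function $y\mapsto\max_x\langle F(x),y-x\rangle$. With several operators, we study a generous form of the question. We allow any change of the feasible set, the dimension, and the number of criteria, and ask only that the solution set be *homeomorphic* to a Pareto front.

On compact sets, the familiar topological results for the two classes are parallel. Lee, Kim, Lee, and Yen [17] proved connectedness of the solution sets of strongly monotone inequalities. Peleg [19] proved contractibility of closed efficient sets of convex sets. Hamada et al. [11] showed that the Pareto front of a smooth strongly convex problem is a simplex under a rank condition. Hieu [14], in a study of unbounded and disconnected solution sets, remarked that nonsymmetric inequalities have a richer topology than symmetric ones.

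We answer the question for strictly monotone operators on compact convex sets: the answer is positive exactly when $p\le3$ (Theorem 6.5). For $p=4$, we obtain a solution set containing a Cantor set on which every continuous function with simply connected strict sublevel sets is constant. This excludes all invex problems on compact sets at once. The same solution set does not embed in $\mathbb R^3$, so it is not homeomorphic to any Pareto front with four criteria, even without a convexity assumption.

The construction belongs to the tradition of Bing's dogbone space [3]. Decompositions of $\mathbb R^3$ into points and straight segments with a non-Euclidean quotient were proposed by Bing [4] and established by Armentrout [1] and Eaton [7]. Quotients lacking small simply connected open sets were studied, for toroidal decompositions, in [2]. Being non-Euclidean is not enough here, because a Pareto front need not be a manifold. We therefore build a family of segments for our purpose, combining Alexander's clasp and a covering space argument with Gallai's partition theorem. We then realize it by a variational inequality in finite dimension. The realization uses a kernel that is antisymmetric and linear in each variable, as the kernel of [21, Theorem 4.5] is.

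Section 2 contains the definitions and two facts on solution maps. Section 3 proves a topological property of invex fronts. Section 4 treats at most three operators. The segments are constructed in Section 5, and the inequality with four operators in Section 6.

## 2. Preliminaries

Inequalities between vectors are componentwise. A simply connected space is understood to be nonempty and path connected.

Let $C\subset\mathbb R^d$ be nonempty and compact, and let $f=(f_1,\dots,f_m)$ be continuous on $C$. Consider

$$\text{minimize } f(x)\quad\text{subject to } x\in C. \tag{P}$$

A point $y\in C$ is *efficient* if $f(x)-f(y)\notin-\mathbb R^m_+\setminus\{0\}$ for all $x\in C$. It is *weakly efficient* if $f(x)-f(y)\notin-\operatorname{int}\mathbb R^m_+$ for all $x\in C$. The *Pareto front* is the image under $f$ of the set of efficient points.

We write $f_i^0$ for Clarke's directional derivative and $T_C$ for Clarke's tangent cone [6]. The following notion is the one used in [20, 21].

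*Definition 2.1.* Problem (P) is *invex* if the $f_i$ are locally Lipschitz near $C$ and, for all $x,y\in C$, there is $\eta(x,y)\in T_C(y)$ such that

$$f_i(x)-f_i(y)\ge f_i^0(y,\eta(x,y)),\qquad i=1,\dots,m. \tag{2.1}$$

No regularity of $C$ or of $\eta$ is required.

Now let $X\subset\mathbb R^n$ be nonempty, compact, and convex. Let $F_1,\dots,F_p:X\to\mathbb R^n$ be continuous and monotone, that is, $\langle F_i(x)-F_i(y),x-y\rangle\ge0$. They are *strictly monotone* if these inequalities are strict for $x\ne y$. The *weak solution set* $S(F,X)$ consists of the points $y\in X$ such that

$$\big(\langle F_1(y),x-y\rangle,\dots,\langle F_p(y),x-y\rangle\big)\notin-\operatorname{int}\mathbb R^p_+,\qquad\forall x\in X. \tag{2.2}$$

This is the weak Stampacchia inequality. The weak Minty inequality has $F_i(x)$ in place of $F_i(y)$, and has the same solutions. One inclusion follows from monotonicity, and the other by testing with $y+t(x-y)$ and letting $t\downarrow0$.

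Let $\Delta=\{\lambda\in\mathbb R^p_+:\sum\lambda_i=1\}$ and $F_\lambda=\sum\lambda_iF_i$. The weighted inequality is

$$\langle F_\lambda(y),x-y\rangle\ge0,\qquad\forall x\in X. \tag{2.3}$$

We call $(F,X)$ *uniquely solvable* if (2.3) has exactly one solution $q(\lambda)\in X$ for each $\lambda\in\Delta$. Solutions always exist [12], so strict monotonicity implies unique solvability. The next fact is standard; compare [17].

LEMMA 2.2. *If $(F,X)$ is uniquely solvable, then $q$ is continuous, its fibres are convex, and $q(\Delta)=S(F,X)$.*

*Proof.* The graph of $q$ is closed and $X$ is compact, so $q$ is continuous. Its fibres are convex because (2.3) is linear in $\lambda$. For fixed $y$, the vectors in (2.2) form a convex set. By separation, this set misses $-\operatorname{int}\mathbb R^p_+$ exactly when (2.3) holds for some $\lambda\in\Delta$. $\square$

We also need a special case of a well-known lifting property of cell-like maps. The interior and boundary of $\Delta$ are taken in its affine hull.

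LEMMA 2.3. *Let $q$ be a continuous map of $\Delta$ onto a metric space $Q$, with convex fibres. If $V\subset Q$ is open and simply connected, then so is $q^{-1}(V)\cap\operatorname{int}\Delta$.*

*Proof.* For each $\varepsilon>0$ there is $\delta>0$ such that

$$q\big(\operatorname{conv}q^{-1}(B(y,\delta))\big)\subset B(y,\varepsilon),\qquad\forall y\in Q.$$

Otherwise, Carathéodory's theorem and compactness would produce a nonconvex fibre. Cover $Q$ by finitely many balls $B(q(\lambda^j),\delta)$, take a subordinate partition of unity $(\alpha_j)$, and put $s(y)=\sum\alpha_j(y)\lambda^j$. Then $q$ maps the segment $[\lambda,s(q(\lambda))]$ into $B(q(\lambda),\varepsilon)$.

Let $\gamma$ map a sphere of dimension $0$ or $1$ into $q^{-1}(V)\cap\operatorname{int}\Delta$. Extend $q\gamma$ to a map $\Gamma$ of the disc into $V$. For small $\varepsilon$, the map $s\Gamma$ and the linear homotopy from $\gamma$ to $sq\gamma$ take values in $q^{-1}(V)$. Together they extend $\gamma$ over the disc. A slight push towards the barycentre, vanishing only on the boundary of the disc, moves this extension into $\operatorname{int}\Delta$. $\square$

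## 3. Pareto fronts of invex problems

The first half of the next proof is a form of the invex alternative theorem of [5]. The second half follows the retraction idea of [19].

PROPOSITION 3.1. *If* (P) *is invex, then $U=f(C)+\mathbb R^m_+$ is convex. Whenever $U$ is convex and the Pareto front $E$ is compact, each set $\{z\in E:z_i<c\}$ is empty or simply connected.*

*Proof.* Let $a=\theta f(x_1)+(1-\theta)f(x_2)$, with $x_1,x_2\in C$ and $\theta\in[0,1]$. Let $y$ minimize $\max_i(f_i-a_i)$ on $C$, and suppose that the minimum is positive. The vector $v=\theta\eta(x_1,y)+(1-\theta)\eta(x_2,y)$ belongs to $T_C(y)$. By (2.1) and sublinearity,

$$f_i^0(y,v)\le a_i-f_i(y)<0$$

for every index attaining the maximum at $y$. There are $t_k\downarrow0$ and $v_k\to v$ with $y+t_kv_k\in C$. For large $k$ these points give a smaller maximum, a contradiction. Hence $a\in U$, and $U$ is convex.

For the second assertion, note that $U$ is closed and that $E$ is its set of minimal points. Fix $\varepsilon>0$. For $z\in U$, put

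$$U(z)=\{z'\in U:z'\le z+\varepsilon\operatorname{dist}(z,E)(1,\dots,1)\}.$$

This set is nonempty, compact, and convex. Let $r(z)$ be the unique minimizer of $\sum_j\exp z'_j$ on it. Then $r(z)\in E$.

The map $z\mapsto U(z)$ is locally bounded and has a closed graph. If $z\in E$, then $U(z)=\{z\}$, so $r(z)=z$ and $r$ is continuous at $z$. If $z\notin E$, then $z$ satisfies the inequalities defining $U(z)$ strictly. Thus every point $(1-\theta)z'+\theta z$, with $z'\in U(z)$ and $0<\theta\le1$, belongs to $U(\tilde z)$ for $\tilde z$ near $z$. This gives lower semicontinuity, and again $r$ is continuous at $z$.

So $r$ retracts $U$ onto $E$, and $r(z)_i\le z_i+\varepsilon\operatorname{dist}(z,E)$. A map of a sphere into $\{z\in E:z_i<c\}$ extends over the disc in the convex set $\{z\in U:z_i<c\}$. For small $\varepsilon$, composition with $r$ gives an extension in $\{z\in E:z_i<c\}$. $\square$

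## 4. Inequalities with at most three operators

Besides the Schoenflies theorem, we use two classical results of plane topology.

* The quotient of the plane by an upper semicontinuous decomposition into compact, connected, nonseparating sets is a plane (Moore [18]).
* If a locally connected continuum $Y\subset\mathbb R^2$ separates two points, then so does a simple closed curve in $Y$. Moreover, for each $\varepsilon>0$, only finitely many components of $\mathbb R^2\setminus Y$ have diameter greater than $\varepsilon$ [15, §61].

LEMMA 4.1. *Let $q,q'$ be continuous maps of a triangle $\Delta$ into metric spaces, both with convex fibres. If $q(\partial\Delta)$ and $q'(\partial\Delta)$ are homeomorphic, then so are $q(\Delta)$ and $q'(\Delta)$.*

*Proof.* Decompose the plane $\Pi$ of $\Delta$ into the fibres of $q$ and the points outside $\Delta$. By Moore's theorem, we may regard $q$ as the restriction of a quotient map $\pi:\Pi\to\mathbb R^2$.

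The set $Y=\pi(\partial\Delta)$ is a locally connected continuum. The set $\pi(\Delta)\setminus Y$ is open, since its preimage is open. It follows that the connected open set $\Omega=\pi(\Pi\setminus\Delta)$ has boundary $Y$. Hence $q(\Delta)$ is the union of $Y$ and the bounded components of its complement.

If $J\subset Y$ is a simple closed curve, then $\overline\Omega$ misses the inside of $J$. That inside is therefore a component of $\mathbb R^2\setminus Y$. Conversely, each bounded component is separated from $\Omega$ by such a curve. Thus the bounded components are exactly the insides of the simple closed curves in $Y$.

The same holds for $q'$. A homeomorphism of the two boundary images extends over each inside by the Schoenflies theorem. The resulting bijection is continuous, since on both sides only finitely many of these discs exceed any given positive diameter. $\square$

THEOREM 4.2. *Let $p\le3$, and let $(F,X)$ be uniquely solvable. Then $S(F,X)$ is homeomorphic to the Pareto front of $p$ linear criteria on a compact convex subset of $\mathbb R^p$.*

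*Proof.* For $p=1$ the solution set is a point. For $p=2$ it is a point or an arc by Lemma 2.2, and an arc is the front of the segment joining $(1,0)$ and $(0,1)$. Let $p=3$.

*The boundary image.* Let $v_1,v_2,v_3$ be the vertices of $\Delta$. Each $Y_{ij}=q([v_i,v_j])$ is an arc or a point. For $\{i,j,k\}=\{1,2,3\}$, put $T_i=Y_{ij}\cap Y_{ik}$.

Segments joining interlacing pairs of points of $\partial\Delta$ meet, whereas distinct fibres are disjoint and convex. Consequently $Y_{ij}$ and $Y_{ik}$, both ordered from $q(v_i)$, induce the same order on $T_i$. Let $m_i$ be its last point. For the same reason, $m_i$ does not come after $m_j$ on $Y_{ij}$. If $m_i=m_j$, this point lies in $T_k$, and the last observation applied to $Y_{ki}$ shows that it equals $m_k$.

Call the union of the two subarcs from $q(v_i)$ to $m_i$ the $i$th *tail*. It is either a point, or two copies of $[2/3,5/6]$ glued along a closed set $K_i$ containing both endpoints. There are two possibilities for $q(\partial\Delta)$. If the $m_i$ coincide, it consists of the three tails joined at that point. Otherwise, it consists of a simple closed curve with the tails attached at the three points $m_i$.

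*A convex model.* Let $\nu$ be the sum of the following measures on the lines of the plane $\Pi$, taken with positive summable weights.

1. For each nontrivial tail, take the line $\{\lambda_i=c\}$, with $c$ uniform in $[2/3,5/6]$.
2. For each component $I$ of $[2/3,5/6]\setminus K_i$, take the line through a point of $[v_i,v_j]$ and a point of $[v_i,v_k]$ whose $i$th coordinates are independent and uniform in $I$.
3. If the $m_i$ are distinct, take, for each pair of sides, the line through independent uniform points of their middle thirds.

Every point lies on a $\nu$-null set of lines. Hence

$$\sigma(\lambda)=\int\operatorname{dist}(\lambda,L)\,d\nu(L)$$

is convex and $C^1$ on $\Pi$. Differentiating under the integral and pairing with $\lambda-\mu$ shows that $\nabla\sigma(\lambda)=\nabla\sigma(\mu)$ exactly when the lines separating $\lambda$ from $\mu$ have measure zero.

On $\partial\Delta$, the gradient therefore makes precisely the following identifications. For a nontrivial tail, it collapses $\{\lambda_i\ge5/6\}$ and identifies the two points with $\lambda_i=c$ for each $c\in K_i$. For a trivial tail, it collapses $\{\lambda_i\ge2/3\}$. If the $m_i$ coincide, it also collapses the union of the middle thirds. Thus $\nabla\sigma(\partial\Delta)$ is homeomorphic to $q(\partial\Delta)$.

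Let $H_\lambda$ be the affine function tangent to $\sigma$ at $\lambda$, and put

$$q'(\lambda)=-\big(H_\lambda(v_1),H_\lambda(v_2),H_\lambda(v_3)\big).$$

The fibres of $q'$ are those of $\nabla\sigma|_\Delta$, and they are convex. By Lemma 4.1, $q'(\Delta)$ is homeomorphic to $S(F,X)$. Moreover,

$$\langle\lambda,q'(\mu)\rangle=-H_\mu(\lambda)\ge-\sigma(\lambda),$$

with equality exactly when $q'(\mu)=q'(\lambda)$. So $q'(\lambda)$ is the unique minimizer of $\langle\lambda,\cdot\rangle$ on $C=\operatorname{conv}q'(\Delta)$, and is efficient for the coordinate functions. By separation, every efficient point of $C$ minimizes some $\langle\lambda,\cdot\rangle$ with $\lambda\in\Delta$. The Pareto front is therefore $q'(\Delta)$. $\square$

## 5. A Cantor family of segments

Write points of $\mathbb R^3$ as $(x,t)$, where $x\in\mathbb R^2$ and $t$ is the *height*. Let $\mathcal A$ be the four-dimensional space of affine maps $w:\mathbb R\to\mathbb R^2$, with norm $\max_{|t|\le1}|w(t)|$. Each $w$ defines a segment

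$$[w]=\{(w(t),t):|t|\le1\}.$$

Distinct maps $w,w'$ *cross* if they agree at some height in $(-1,1)$. They are *skew* if $w-w'=d_0+td_1$ with $\det(d_0,d_1)\ne0$. Skew maps have disjoint segments.

A *family* is a nonempty finite set $A\subset\mathcal A$, and $[A]$ denotes the union of its segments. A family is *connected* if its crossing graph is connected. It is *simple* if members whose segments meet always cross, and no three segments have a common point. Three pairwise crossing members of a simple family form a closed polygon, which we call a *triangle*.

We use Gallai's theorem [10] in the following form. Given a finite set $P\subset\mathbb R^4$ and a number of colours, there are finitely many sets $a+sP$, with $s>0$, such that every colouring of their union makes one of them monochromatic.

LEMMA 5.1. *Let $G$ be a family, $\delta>0$, and $\kappa\in\mathbb N$. One can assign a family of children to each $w\in G$, and specify finitely many choices, each selecting a subfamily $P^*(w)$ of the children of every $w$, with these properties.*

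(a) *The children of $w$ form a connected family with at least two members, all at distance less than $\delta$ from $w$. Children of different parents are skew.*

(b) *For every colouring of the children with $\kappa$ colours, there is a choice in which each $P^*(w)$ is monochromatic. Its colour may depend on $w$.*

(c) *In every choice, each $P^*(w)$ is connected and simple. If $w,w'$ cross, then $P^*(w)$ and $P^*(w')$ contain triangles with linking number $\pm1$.*

(d) *Fix any choice and any simple $A\subset G$, and put $A^*=\bigcup_{w\in A}P^*(w)$. If a loop outside the $\delta$-neighbourhood of $[A]$ is null-homotopic in $\mathbb R^3\setminus[A^*]$, then it is null-homotopic in $\mathbb R^3\setminus[A]$.*

*Proof. Patterns.* Choose distinct points $c_w\in\mathbb R^2$, $w\in G$, with no three collinear. Require also that $c_{w'}-c_w$ is not parallel to the derivative of $w'-w$ whenever $w,w'$ cross. For each crossing pair, with crossing height $h$, choose a small $b>0$. Do this so that all the numbers $h\pm b$ are distinct and lie in $(-1,1)$.

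Let $P(w)$ consist of the constant map $c_w$ and, for each $w'$ crossing $w$, the two maps

$$t\longmapsto c_w+\frac23\Big(1\pm\frac{t-h}{b}\Big)(c_{w'}-c_w). \tag{5.1}$$

These two maps cross each other at height $h$ and cross $c_w$ at heights $h\mp b$. Maps belonging to different $w'$ could agree only where both equal $c_w$, which we have excluded. So $P(w)$ is connected and simple.

Apply Gallai's theorem to $P=\bigcup_wP(w)$ with $\kappa^{\#G}$ colours. This gives a finite list of pairs $(a,s)$. Let $R$ be a connected family, with at least two members, containing all the sets $a+sP$. Such a family exists because any two maps can be joined through the affine map that agrees with one at height $1/2$ and with the other at height $-1/2$. Multiply $R$ and all the pairs $(a,s)$ by a small positive number.

The children of $w$ and the choices will be

$$w+R+o_w,\qquad P^*(w)=w+a+sP(w)+o_w, \tag{5.2}$$

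where the $o_w\in\mathcal A$ are still smaller and are chosen last. Adding a common affine map is a shear of $\mathbb R^3$, which preserves crossings. Generic $o_w$ make children of different parents skew, so (a) holds. For (b), colour each $v\in R$ by the tuple of colours of the children $w+v+o_w$, $w\in G$.

*Clasps.* For the moment, take all $o_w=0$ and fix $(a,s)$. Call $[w+a+sc_w]$ the *base segment* of $w$. If $w,w'$ cross, the portions of their base segments over $[h-b,h+b]$ are opposite edges of a tetrahedron $\Theta$. It is nondegenerate by the choice of the points $c_w$. In suitable affine coordinates its vertices are $(\pm1,0,0)$ and $(0,\pm1,1)$, and the triangles given by (5.1) have vertices

$$(\pm1,0,0),\ (0,0,\tfrac23)\qquad\text{and}\qquad(0,\pm1,1),\ (0,0,\tfrac13). \tag{5.3}$$

Their linking number is $\pm1$.

This is the clasp used in Alexander's horned sphere. The complement of the two triangles in $\Theta$ has a free fundamental group on two generators. The core of the annulus obtained by deleting the two base edges from $\partial\Theta$ represents their commutator; see [13, Example 2B.2].

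*Persistence of loops.* Let $A\subset G$ be simple. Let $K$ be the union of the base segments of its members and the tetrahedra of its crossing pairs. Let $K'\subset K$ be the union of those base segments and the corresponding triangles.

If the numbers $b$, and then the scaling factor, are small enough, the tetrahedra lie in disjoint small balls around the crossing points. Each meets only its own two base segments. Shrinking the tetrahedra to the crossing points and moving the base segments back gives a homeomorphism of $\mathbb R^3\setminus K$ onto $\mathbb R^3\setminus[A]$. It can be taken to be the identity outside the $\delta$-neighbourhood of $[A]$.

Put $\Lambda=\pi_1(\mathbb R^3\setminus K)$. By van Kampen's theorem, $\pi_1(\mathbb R^3\setminus K')$ is obtained from $\Lambda$ by adding, for each tetrahedron, two generators $\alpha,\beta$ and a relation $g=[\alpha,\beta]$ with $g\in\Lambda$.

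The group $\Lambda$ injects into this new group. Indeed, embed it as the constant sequences in $\Lambda^{\mathbb Z}\rtimes\mathbb Z$. There the constant sequence $g$ is a commutator of $(g^k)_{k\in\mathbb Z}$ and a shift, so the embedding extends to a homomorphism on the new group. Since $K'\subset[A^*]$, this proves (d) when all $o_w=0$.

Finally, the parts of $K'$ belonging to different $w$ are disjoint compact sets. Sufficiently small shears of these parts extend, by cutoff functions, to a homeomorphism supported in the $\delta$-neighbourhood of $[A]$. Small shears also preserve the linking numbers in (5.3). There are only finitely many choices and subfamilies, so (c) and (d) hold for all sufficiently small $o_w$. $\square$

We now iterate. Start with $G_0=\{0\}$ and $\delta_0=1$. Apply Lemma 5.1 to $G_j$, $\delta_j$, and

$$\kappa_j=4\,\#G_j+2,$$

and let $G_{j+1}$ be the family of all children. For $w\in G_j$, let $N(w)$ be the open $\delta_j$-neighbourhood of $[w]$. Choose $0<\delta_{j+1}<\delta_j/2$ so small that:

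* the closed $\delta_{j+1}$-ball in $\mathcal A$ around a child lies in the open $\delta_j$-ball around its parent;
* if $v,v'\in G_{j+1}$ have different parents, then $N(v)\cap N(v')=\varnothing$, and every map within $\delta_{j+1}$ of $v$ is skew to every map within $\delta_{j+1}$ of $v'$.

In particular, $\overline{N(v)}\subset N(w)$ when $v$ is a child of $w$. The limits of the infinite branches form a Cantor set $\mathcal C\subset\mathcal A$ of pairwise skew maps. The set

$$Z=\bigcup_{w\in\mathcal C}[w]\subset N(0)$$

is homeomorphic to $\mathcal C\times[-1,1]$. Here $N(0)$ is the neighbourhood attached to the root $0\in G_0$.

Suppose that one choice has been fixed in each generation. For $w\in G_k$ and $j\ge k$, define

$$A_k(w)=\{w\},\qquad A_{j+1}(w)=\bigcup_{v\in A_j(w)}P^*(v),\qquad\Gamma_j(w)=[A_j(w)].$$

All the families $A_j(w)$ are simple, and $\Gamma_j(w)\subset N(w)$.

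LEMMA 5.2. *Fix the choices, let $k\le\ell$, and let $M$ be any connected $3$-manifold without boundary.*

(i) *Let $w\in G_k$, and let $N(w)$ be embedded as an open subset of $M$. If pairwise disjoint simply connected open subsets of $M$ cover $\Gamma_\ell(w)$, then one of them contains it.*

(ii) *Let $w,w'\in G_k$ cross, and let $N(w)\cup N(w')$ be embedded as an open subset of $M$. Then every simply connected open subset of $M$ containing $\Gamma_\ell(w)$ meets $\Gamma_\ell(w')$.*

*Proof.* We use downward induction on $k$, for all $M$ simultaneously. For $k=\ell$, both assertions are immediate. Together they imply:

(iii) In the setting of (ii), if pairwise disjoint simply connected open sets cover $\Gamma_\ell(w)\cup\Gamma_\ell(w')$, then one of them contains this union.

Let $k<\ell$. Assertion (i) follows from the induction hypothesis, because $P^*(w)$ is connected.

For (ii), suppose that a simply connected open set $W$ contains $\Gamma_\ell(w)$ and misses $\Gamma'=\Gamma_\ell(w')$. Let $\tau\subset[P^*(w)]$ be the triangle given by Lemma 5.1(c). It is not null-homotopic in $\mathbb R^3\setminus\Gamma_{k+1}(w')$. It lies outside $N(v)$ for every proper descendant $v$ of $w'$. Repeated use of Lemma 5.1(d) shows that it is not null-homotopic in $\mathbb R^3\setminus\Gamma'$.

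The open set $O=N(w)\cup N(w')$ is star-shaped, hence homeomorphic to $\mathbb R^3$. Applying van Kampen's theorem along a large sphere in $O$ shows that $\pi_1(O\setminus\Gamma')$ is a free factor of $\pi_1(M\setminus\Gamma')$. Thus $\tau$ is not null-homotopic in $M\setminus\Gamma'$.

Let $\widetilde M$ be the universal cover of the connected manifold $M\setminus\Gamma'$. The preimage of $W$ is a disjoint union of simply connected open sheets, and the deck group permutes them freely.

Let $v_0,v_1,v_2$ be the children forming $\tau$, and put $v_3=v_0$. Each $N(v_i)\cup N(v_{i+1})$ is a simply connected subset of $M\setminus\Gamma'$. Choose successive lifts $\widetilde N_i$ of $N(v_i)$, for $0\le i\le3$, so that consecutive ones belong to a common lift of this union.

By (iii) for generation $k+1$, applied in $\widetilde M$, the four lifts of the sets $\Gamma_\ell(v_i)$ lie in a single sheet. The deck transformation determined by $\tau$ carries $\widetilde N_0$ to $\widetilde N_3$, so it preserves that sheet. It must be the identity, a contradiction. $\square$

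THEOREM 5.3. *Let $u$ be a continuous real function on an open set containing $\overline{N(0)}$, constant on each segment of $Z$. Suppose that $u<\alpha$ on one segment and $u>\beta$ on another, where $\alpha<\beta$. Then $\{u<c\}$ is not simply connected for some $c\in[\alpha,\beta]$.*

*Proof.* We may assume that $\alpha=0$ and $\beta=1$. Choose $k$ and $w_0,w_1\in G_k$ such that $u<0$ on $N(w_0)$ and $u>1$ on $N(w_1)$. Put $n=\#G_k$. Partition $\mathbb R$ into two half-lines and $4n$ intervals of length $1/(4n)$ covering $[0,1]$. These are our $\kappa_k$ colours.

Each member of $G_\ell$ is within $\delta_\ell$ of a member of $\mathcal C$. By uniform continuity, we can fix $\ell>k$ so that $u$ oscillates by less than $1/(4n)$ on each $[v]$, $v\in G_\ell$. Colour $v$ by the interval containing $u(v(0),0)$.

For $j=\ell-1,\dots,k$ in turn, use Lemma 5.1(b) to make a choice for which every $P^*(v)$, $v\in G_j$, is monochromatic, and give $v$ that colour. This is possible because $\kappa_j\ge\kappa_k$. Make the remaining choices arbitrarily.

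For each $w\in G_k$, the values of $u$ on $\Gamma_\ell(w)$ now lie in an interval whose intersection with $[0,1]$ has length at most $3/(4n)$. Some $c\in[0,1]$ lies outside all these $n$ intervals. Hence, on each such $\Gamma_\ell(w)$, either $u<c$ throughout or $u>c$ throughout. Call $w$ *low* or *high* accordingly.

Call a member of an earlier generation low if all its descendants in $G_k$ are low, and high if they are all high. The root is neither, because of $w_0$ and $w_1$. Take a member that is neither, in the latest generation containing one. Each of its children is low or high, and both kinds occur. Since the children form a connected family, a low child $w$ crosses a high child $w'$.

The open set $\{u<c\}$ contains $\Gamma_\ell(w)$ and misses $\Gamma_\ell(w')$. By Lemma 5.2(ii), it is not simply connected. $\square$

## 6. Inequalities with four operators

Let $p=4$. Identify the affine hull of $\Delta$ with $\mathbb R^3$ by an affine map for which $\overline{N(0)}\subset\operatorname{int}\Delta$, and write $\lambda=(x_\lambda,t_\lambda)$. Affine functions on $\mathbb R^3$ then correspond to vectors $d\in\mathbb R^4$ through $\lambda\mapsto\sum\lambda_id_i$.

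Write $\lambda\sim\mu$ if the two points are equal or lie on the same segment of $Z$. Call a continuous map on $\Delta$ *admissible* if it is constant on each segment of $Z$.

LEMMA 6.1. *There are admissible maps $\varphi_0:\Delta\to\mathbb R^{n_0}$ and $\psi:\Delta\to\mathbb R^5$, and an antisymmetric bilinear map $B:\mathbb R^{n_0}\times\mathbb R^{n_0}\to\mathbb R^4$, such that*

$$e(\lambda,\mu):=\sum_{i=1}^4\lambda_iB_i(\varphi_0(\lambda),\varphi_0(\mu))\ \ge\ |\psi(\lambda)-\psi(\mu)|^2, \tag{6.1}$$

*and $\psi(\lambda)=\psi(\mu)$ only if $\lambda\sim\mu$.*

*Proof.* The map $Z\to\mathcal C$ that assigns to a point its segment is continuous. Extend it by Tietze's theorem to a map $\lambda\mapsto L^0_\lambda$ from $\Delta$ to $\mathcal A$, and put

$$L_\lambda=L^0_\lambda+x_\lambda-L^0_\lambda(t_\lambda).$$

Then $L_\lambda=w$ for $\lambda\in[w]$, $w\in\mathcal C$, and $L_\lambda(t_\lambda)=x_\lambda$ everywhere.

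Put $\rho(\lambda)=\operatorname{dist}(\lambda,Z)$ and $\sigma(t)=\operatorname{dist}(t,[-1,1])^2$. Define affine functions of $\nu\in\mathbb R^3$ by

$$g_\lambda(\nu)=x_\nu-L_\lambda(t_\nu),\qquad H_\lambda(\nu)=\sigma(t_\lambda)+\sigma'(t_\lambda)(t_\nu-t_\lambda).$$

For a pair $\lambda,\mu$, write $L_\lambda-L_\mu=d_0+td_1$ and $\omega=\det(d_0,d_1)$. Using the Euclidean products of $\mathbb R^2$ and $\mathbb R^3$, define the affine function

$$\begin{aligned}
K_{\lambda,\mu}(\nu)={}&\rho(\lambda)\big(2\langle g_\mu(\lambda),g_\mu(\nu)\rangle-|g_\mu(\lambda)|^2\big)\\
&+\rho(\lambda)\rho(\mu)\big(2\langle\lambda,\nu\rangle-|\lambda|^2\big)+H_\lambda(\nu)+\omega\det(g_\mu(\nu),d_1).
\end{aligned}$$

The coefficients of $L_\lambda$ and $H_\lambda$ are admissible, and so is the product of $\rho$ with any continuous function. Thus each coefficient of $K_{\lambda,\mu}$ is a finite sum of products of an admissible function of $\lambda$ and an admissible function of $\mu$. List all these factors in $\varphi_0$. Then $K_{\lambda,\mu}-K_{\mu,\lambda}$ corresponds to $B(\varphi_0(\lambda),\varphi_0(\mu))$ for an antisymmetric bilinear map $B$.

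Evaluate this difference at $\nu=\lambda$. Since $g_\lambda(\lambda)=0$ and $g_\mu(\lambda)=d_0+t_\lambda d_1$, we obtain

$$\begin{aligned}
e(\lambda,\mu)={}&\rho(\lambda)|g_\mu(\lambda)|^2+\rho(\mu)|g_\lambda(\mu)|^2+\rho(\lambda)\rho(\mu)|\lambda-\mu|^2\\
&+\big(\sigma(t_\lambda)-H_\mu(\lambda)\big)+\omega^2.
\end{aligned}\tag{6.2}$$

All five terms are nonnegative. If $\lambda\not\sim\mu$, at least one is positive:

* If neither point lies in $Z$, the third term is positive.
* If both lie in $Z$, their segments are skew, so $\omega\ne0$.
* If exactly one lies in $Z$, and the other is off the line through its segment, one of the first two terms is positive.
* If exactly one lies in $Z$, and the other is on that line, the latter has height outside $[-1,1]$. Then the fourth term is positive.

Now let $\chi$ be a Lipschitz map on $\Delta$ that is locally constant near $Z$. We claim that

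$$|\chi(\lambda)-\chi(\mu)|^2\le C_\chi\,e(\lambda,\mu) \tag{6.3}$$

for some constant $C_\chi$. By compactness, it suffices to check this near each pair of points. Near an inequivalent pair, $e$ is bounded away from zero. Near a pair on one segment of $Z$, the left side vanishes. Near $(\lambda,\lambda)$ with $\lambda\notin Z$, the third term of (6.2) gives the bound.

Choose Lipschitz functions $\theta_j:\Delta\to[0,1]$, locally constant near $Z$, whose values on the segments run through the indicator functions of the countably many clopen subsets of $\mathcal C$. Put

$$\chi_j(\lambda)=\big((\rho(\lambda)-1/j)_+,\ (\rho(\lambda)-1/j)_+\lambda,\ \theta_j(\lambda)\big)\in\mathbb R^5,\qquad\psi=\sum_j\varepsilon_j\chi_j,$$

where $0<\varepsilon_{j+1}\le\varepsilon_j/3$ and $\sum\varepsilon_j\sqrt{C_{\chi_j}}\le1$. Then $\psi$ is admissible, and (6.1) follows from (6.3). The first coordinate of $\psi$ vanishes exactly on $Z$. The first four coordinates determine every point outside $Z$, and the last one distinguishes the segments. $\square$

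PROPOSITION 6.2. *There are $n\in\mathbb N$, a compact convex set $X\subset\mathbb R^n$, and $C^\infty$ monotone operators $F_1,\dots,F_4$ on $\mathbb R^n$, strictly monotone on $X$, such that*

$$q(\lambda)=q(\mu)\iff\lambda\sim\mu.$$

*Every point of $S(F,X)$ is an extreme point of $X$.*

*Proof.* Put

$$\varphi=(\psi,|\psi|^2,\varphi_0),\qquad S=\varphi(\Delta),\qquad X=\operatorname{conv}S\subset\mathbb R^n,\qquad n=n_0+6.$$

Write $x=(x',x'',x''')$ according to these three blocks. Define skew-symmetric matrices $M_i$ by $\langle M_iy,x\rangle=B_i(y''',x''')$.

Let $h_0(x)=|x'|^2-x''$. At a convex combination of points of $S$, the value of $h_0$ is minus the variance of their $\psi$-coordinates. Thus $h_0\le0$ on $X$, with equality exactly on $S$, and all points of $S$ are extreme.

We modify $h_0$ to make it strictly convex on $X$. Take $r>\max_X|x|$, and put $h_j(x)=(|x|^2-r^2)/j$ for $j\ge1$. Let $\zeta$ be a $C^\infty$ convex function that vanishes on $(-\infty,0]$ and satisfies $0<\zeta'\le1$ on $(0,\infty)$. Set

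$$h=h_0+\sum_{j\ge1}\gamma_j\,\zeta(h_j-h_0).$$

Here $\gamma_j>0$, $\sum\gamma_j\le1$, and the $\gamma_j$ decrease fast enough for the series to converge locally in every $C^k$ norm.

The Hessian of $h_0+\zeta(h_j-h_0)$ is at least $(1-\zeta')\nabla^2h_0+\zeta'\nabla^2h_j$. Hence $h$ is convex, and its Hessian is positive definite wherever some $h_j$ exceeds $h_0$. This includes $X\setminus S$, which contains the relative interior of every nondegenerate segment in $X$. So $\nabla h$ is strictly monotone on $X$. On $S$ we have $h_j<0=h_0$ for all $j\ge1$, and therefore $\nabla h=\nabla h_0$ there.

Define $F_i(y)=M_iy+\nabla h(y)$. These operators have the required smoothness and monotonicity. For $y=\varphi(\lambda)$ and $x=\varphi(\mu)$, inequality (6.1) gives

$$\langle F_\lambda(y),x-y\rangle=e(\lambda,\mu)-|\psi(\lambda)-\psi(\mu)|^2\ge0.$$

The left side is affine in $x$, so it is nonnegative on all of $X$. By unique solvability, $q=\varphi$. $\square$

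THEOREM 6.3. *The set $S=S(F,X)$ of Proposition 6.2 has the following properties.*

(1) *If $v:S\to\mathbb R$ is continuous and every nonempty set $\{v<c\}$ is simply connected, then $v$ is constant on the Cantor set $q(Z)$.*

(2) *$S$ is not homeomorphic to the Pareto front of any invex problem* (P)*, for any dimension $d$ and any number $m$ of criteria.*

(3) *$S$ does not embed in $\mathbb R^3$. In particular, it is not homeomorphic to the Pareto front of any problem with four criteria.*

(4) *$S$ is neither the efficient set nor the weakly efficient set of any finite family of continuous convex functions on $X$.*

*Proof.* (1) By Lemma 2.3, all nonempty strict sublevel sets of $v\circ q$ in $\operatorname{int}\Delta$ are simply connected. By Theorem 5.3, this function cannot take different values on two segments of $Z$.

(2) A front homeomorphic to $S$ is compact. By Proposition 3.1, every coordinate of such a homeomorphism satisfies the hypothesis of (1). The homeomorphism would thus be constant on $q(Z)$, which is impossible. Only the convexity of $f(C)+\mathbb R^m_+$ is used here.

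(3) Suppose that $\iota:S\to\mathbb R^3$ is an embedding, and put $D=\iota q(Z)$. By invariance of domain, $O=\iota q(\operatorname{int}\Delta\setminus Z)$ is open. Its boundary lies in $D\cup\iota q(\partial\Delta)$.

Take $z_0\in D$ and an open ball $V$ around $z_0$ that misses $\iota q(\partial\Delta)$. A compact totally disconnected set does not separate a ball in $\mathbb R^3$, so $V\setminus D$ is connected. It misses the boundary of $O$, and it meets $O$ because $Z$ is nowhere dense. Hence $V\setminus D\subset O$, and $V\subset\iota(S)$.

Let $u(\lambda)=|\iota q(\lambda)-z_0|$ on $\operatorname{int}\Delta$. By Lemma 2.3, $\{u<c\}$ is simply connected for all small $c>0$. But $u$ vanishes on one segment of $Z$ and is positive on another. This contradicts Theorem 5.3.

The second assertion follows because projection along $(1,1,1,1)$ is injective on every Pareto front in $\mathbb R^4$.

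(4) Suppose that $S$ is one of these sets for $f$. If $y\in S$, the convex set $\{x\in X:f(x)\le f(y)\}$ is then contained in $S$. Since $S$ contains no nondegenerate segment, this set is $\{y\}$. Thus $S$ is the efficient set, and $f$ maps it homeomorphically onto the front. As $f(X)+\mathbb R^m_+$ is convex, the proof of (2) gives a contradiction. $\square$

*Remark 6.4.* The linear operators $M_1,\dots,M_4$ alone give a uniquely solvable inequality with the same solution set. Indeed, (6.1) shows that $\langle M_\lambda\varphi(\lambda),x\rangle>0$ for every $x\in X\setminus\{\varphi(\lambda)\}$. By skew-symmetry, $\varphi(\lambda)$ solves (2.3) and no such $x$ does. Thus the same set already arises from the antisymmetric bilinear kernel $B$.

THEOREM 6.5. *For an integer $p\ge1$, consider all inequalities* (2.2) *with $p$ continuous strictly monotone operators on a nonempty compact convex subset of a Euclidean space. The following statements are equivalent:*

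(a) *$p\le3$;*

(b) *every weak solution set is homeomorphic to the Pareto front of $p$ linear criteria on a compact convex set;*

(c) *every weak solution set is homeomorphic to the Pareto front of an invex problem* (P) *with some finite number of criteria.*

*The equivalence remains true if only $C^\infty$ operators are considered.*

*Proof.* Theorem 4.2 gives (a)$\Rightarrow$(b). Linear criteria on a convex set are invex with $\eta(x,y)=x-y$, so (b)$\Rightarrow$(c). If $p\ge4$, take the operators of Proposition 6.2 and repeat the last one as often as needed. This does not change the solutions of (2.2), so (c) fails by Theorem 6.3(2). $\square$

## 7. Conclusions

For strictly monotone inequalities on compact convex sets, the passage from optimization problems to variational inequalities can be reversed up to homeomorphism exactly when there are at most three operators. In that range linear criteria suffice. From four operators on, nonsmooth invex criteria on arbitrary compact sets do not suffice, however many are used.

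The positive result concerns only the topological type of the solution set, and does not preserve the weights or the feasible set. The negative result is proved for strictly monotone operators; we make no such claim for strongly monotone ones, and we have not tried to minimize the dimension $n$.
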